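\documentclass[a4paper,10pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\sca}[2]{\langle #1 , #2 \rangle}
\newcommand{\nD}{\bar\Delta}
\DeclareMathOperator{\lcm}{lcm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\setkomafont{paragraph}{\normalfont\itshape\large}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE \textbf{A Technical Report on Single-Swap for Facility Location and $K$-Means with Few or Simple Distances}}
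\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The proof in \cite{brauer17b} that unweighted single-swap is tightly PLS-complete uses many distinct distances of high precision.
We show that on $n$ points with $k$ distinct distances, the best pivot rule needs $\Theta(n^{k-1})$ steps in the worst case for $K$-Means and for facility location with uniform opening costs, and $\Theta(n^{2k-2})$ steps with arbitrary opening costs.
High precision, on the other hand, is not needed: single-swap is tightly PLS-complete for families of sets under the Jaccard distance, and its worst case on sets of size at most $s$ is $n\cdot e^{(2+o(1))s}$ steps.
\end{abstract}

\section{Introduction}

Brauer gave two proofs that the single-swap heuristic for metric facility location and discrete $K$-Means is tightly PLS-complete.
The first uses four non-zero distances and stores the clause weights of a formula as client weights \cite{brauer17a}.
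The second has unweighted clients and stores the clause weights in the low-order bits of the distances \cite{brauer17b}.
Later hardness proofs for other clustering heuristics also place large numbers in the input \cite{manthey24}.
This leads us to ask what the distances of an unweighted instance have to look like for single-swap to be slow.
How many of them are needed, can opening costs take over their role, and must they be complicated numbers?

In this report, we answer these three questions.
A run never visits the same cost twice, so the number of possible costs bounds its length.
We show that this bound is attained up to a constant factor, whatever the pivot rule.
For \emph{every} finite set $\Delta\subset[1,2]$ of permitted distances, the worst case for $K$-Medoids on $n$ points is $\Theta(n^r)$ steps, where $r$ is the dimension over $\Q$ of the span of $\Delta-\Delta$.
For $K$-Means on Euclidean point sets with $k$ distinct distances it is $\Theta(n^{k-1})$ (Proposition~\ref{prop:km}).
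With arbitrary opening costs, two distances already allow exponentially many costs.
Nevertheless, all runs have polynomial length, and opening costs exactly double the exponent achieved by the best pivot rule (Proposition~\ref{prop:fl}).
Finally, many simple distances suffice for hardness.
Single-swap is tightly PLS-complete under the Jaccard distance, where a $K$-Medoids instance contains no number besides $K$, and for $K$-Means on normalized binary vectors (Proposition~\ref{prop:pls}).
Hence, both hardness results of \cite{brauer17b} hold even if all numerators and denominators are written in unary.
For the Jaccard distance we also find the exact exponential dependence on the size of the sets (Proposition~\ref{prop:size}).

The closest work on few distinct values is by Ganian, Hoang, Komusiewicz and Morawietz \cite{ganian26}.
For subset problems with additive weights and swaps of bounded size, they show that local search is fixed-parameter tractable in the number of distinct weights.
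Our lower bounds rule out the analogous bound on the number of steps for distinct distances.
Our upper bound for facility location replaces the input by small numbers that make the same comparisons, an idea that goes back to Frank and Tardos \cite{frank87}.
Our lower bounds use a chain of gadgets, each of which drives the next, as do many exponential examples for local search \cite{kaznatcheev20,kaznatcheev26}.
To get exact exponents, we need gadgets of linear size that each waste only a constant factor of the available costs and that work with any set of distances.
Reasonable solutions and the Euclidean embedding are taken from \cite{brauer17a,brauer17b}.
Sums of fractions with small denominators were used by Wojtczak \cite{wojtczak18} to prove strong NP-hardness of rational knapsack problems.

\section{Preliminaries and Notation}

An instance of \textsc{$K$-Medoids} (KM) is a finite set $C$, a symmetric function $d:C\times C\to\R_{\geq0}$ with $d(p,p)=0$, and a number $K$.
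Writing $d(c,O)=\min_{o\in O}d(c,o)$, a solution $O\subset C$ with $\abs{O}=K$ has cost
\[ \phi_{KM}(O)=\sum_{c\in C}d(c,O) \ . \]
A move exchanges one point of $O$ for another point of $C$.
\textsc{Discrete $K$-Means} (DKM) is the case $C\subset\R^D$ and $d(p,q)=\norm{p-q}^2$.

An instance of \textsc{Metric Uncapacitated Facility Location} (MUFL) has clients $C$, facilities $F$, a metric $d$ on $C\cup F$ and opening costs $f:F\to\R_{\geq0}$.
It is \emph{uniform} if $f$ is constant.
A non-empty set $O\subset F$ has cost
\[ \phi_{FL}(O)=\sum_{c\in C}d(c,O)+\sum_{o\in O}f(o) \ . \]
A move opens a facility, closes one, or does both.

All points are unweighted, and $n$ is an upper bound on their number.
An instance \emph{has distances in} $\Delta$ if $d(p,q)\in\Delta$ for all $p\neq q$ in the case of KM, and for all $p\in C$, $q\in F$ in the case of MUFL.
We always assume $2\leq\abs{\Delta}<\infty$.
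The \emph{rank} of $\Delta$ is the dimension of the $\Q$-vector space spanned by $\Delta-\Delta$.
For example, $\{1,4/3,5/3,2\}$ has rank $1$ and $\{1,\sqrt2,\sqrt3,2\}$ has rank $3$.
By $t\Delta$ we denote the set of sums of $t$ elements of $\Delta$, with repetitions allowed.
The bracket $[\,\cdot\,]$ around a statement is $1$ if the statement holds and $0$ otherwise.

A \emph{run} is a sequence of moves that strictly decrease the cost.
The \emph{height} of an instance is the maximum, over all initial solutions, of the length of a shortest run to a local optimum.
Thus, a lower bound on the height applies to every pivot rule.

We write KM/Swap, DKM/Swap and MUFL/Swap for the problems of finding a local optimum.
SAT/Flip is the corresponding problem for weighted \textsc{Max 2-Sat}, where a move flips one variable.

\begin{theorem}[\cite{schaeffer91}]
Every problem in PLS has a tight PLS-reduction to SAT/Flip.
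\end{theorem}

A PLS-reduction consists of polynomial-time maps $\Phi$ on instances and $\Psi$ on solutions, such that $\Psi$ takes local optima back to local optima.
For tightness it suffices to give a set of solutions that contains all local optima, that no improving move leaves, and on which $\Psi$ is an isomorphism of the graphs of improving moves with a polynomial-time inverse.

\section{$K$-Means}

We begin with the problems that have no opening costs.

\begin{proposition}\label{prop:km}
Fix $k\geq2$ and a set $\Delta\subset[1,2]$ of rank $r$.
\begin{enumerate}
\item The largest height of a metric KM instance with distances in $\Delta$ is $\Theta(n^r)$.
\item The largest height of a DKM instance with at most $k$ distinct distances is $\Theta(n^{k-1})$.
\end{enumerate}
In both cases the upper bound holds for every run.
\end{proposition}

The upper bounds are a matter of counting.
Choose $\delta\in\R^\rho$ and write each distance $\xi\in\Delta$ as
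\begin{equation}\label{eq:coord}
\xi=\min\Delta+\sca{a(\xi)}{\delta} \qquad\text{with } a(\xi)\in\Z^\rho,\ \norm{a(\xi)}_\infty\leq\kappa \ .
\end{equation}
For a fixed set $\Delta$, a basis of the group generated by $\Delta-\Delta$ gives $\rho=r$ and a constant $\kappa$.
For an arbitrary set of $k$ distances, the gaps between consecutive elements give $\rho=k-1$ and $\kappa=1$.
Exactly $\abs{C}-K$ points pay a distance from $\Delta$, so there are at most $(2\kappa n+1)^\rho$ costs.

For the lower bounds, we first build an abstract counter and then turn it into a point set.

\subsection{Construction of the Counter}

Let $B\geq2$ and $L\geq0$ be integers.

\begin{definition}
A \emph{ladder} consists of numbers $Z_0=0$ and $Z_1,\dots,Z_L\leq1$, and of numbers $x_j(0),\dots,x_j(B-1)$ for $1\leq j\leq L$, such that
\begin{align}
x_j(h)-x_j(h+1)&>2Z_{j-1} \qquad\text{for } 0\leq h<B-1 \ , \label{eq:gap}\\
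Z_j&>x_j(0)-x_j(B-1)+2Z_{j-1} \ . \label{eq:wrap}
\end{align}
\end{definition}

For example, each $0<\eta\leq(3B)^{-L}$ yields the ladder
\begin{equation}\label{eq:linear}
Z_j=(3B)^j\eta \ , \qquad x_j(h)=3(B-1-h)(3B)^{j-1}\eta \qquad (1\leq j\leq L) \ .
\end{equation}
In fact, every sufficiently large set contains a ladder, however unevenly its elements are spaced.

\begin{lemma}\label{lem:ladder}
Let $X\subset\R$ be a finite set of diameter at most $1$ with $\abs{X}>(3B)^L$.
There is a ladder with all $x_j(h)\in X$ and all $Z_j\in X-X$.
\end{lemma}

\begin{proof}
Let $\xi_1<\xi_2<\cdots$ be the elements of $X$, and set $g(m)=\min_i(\xi_{i+m}-\xi_i)$ for $1\leq m\leq(3B)^L$.
Then $0<g(m)\leq1$ and $g(m+m')\geq g(m)+g(m')$.
For $j\geq1$, let $Z_j=g((3B)^j)$ and $m=3(3B)^{j-1}$.
Choose an index $i$ attaining the minimum in $g(m(B-1))$, and let $x_j(h)=\xi_{i+m(B-1-h)}$.
We have
\[ x_j(h)-x_j(h+1)\geq g(m)\geq3g((3B)^{j-1})>2Z_{j-1} \ , \]
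and $Z_j=g(mB)\geq g(m(B-1))+g(m)>x_j(0)-x_j(B-1)+2Z_{j-1}$.
\end{proof}

Fix a ladder and let $M=4B$.
The counter has variables $u_j,v_j\in\{0,\dots,M-1\}$ for $1\leq j\leq L+1$.
We abbreviate $u=u_{L+1}$ and $v=v_{L+1}$.
Let $\alpha_{L+1}=u-v$, and for $1\leq j\leq L$ let
\begin{align*}
\alpha_j&=(u_j-v_j)\bmod M \ , \\
\beta_j&=(v_{j+1}-\lfloor u_j/B\rfloor)\bmod4 \ , \\
\gamma_j&=(\lfloor u_j/B\rfloor-\lfloor v_j/B\rfloor)\bmod2 \ .
\end{align*}
Each $\alpha_j$ or $\beta_j$ outside $\{0,1\}$ is a \emph{violation}, and an assignment without violations is \emph{valid}.
One may think of $u_j$ and $v_j$ as two feet walking around a wheel, which makes a quarter turn for each step of $v_{j+1}$.
The \emph{energy} of an assignment is
\begin{align*}
E={}&\sum_{j=1}^L\Big(x_j(u_j\bmod B)+x_j(v_j\bmod B)+2Z_j[\beta_j\text{ is odd}]+Z_j\gamma_j\Big)\\
&-3\min\{u,v+1\}-3\min\{u,v\}+6\cdot(\text{number of violations}) \ .
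\end{align*}
A move of the counter gives one variable an arbitrary new value.

\begin{lemma}\label{lem:counter}
Every run from the all-zero assignment to a local minimum of $E$ has at least $B^{L+1}$ moves.
\end{lemma}

\begin{proof}
The all-zero assignment is valid.
Consider a move from a valid assignment, and ignore the last term of $E$ for the moment.
If the move changes $u_j$ or $v_j$ with $j\leq L$, it gains at most $4$, since $x_j$ varies by less than $Z_j\leq1$.
As $u\in\{v,v+1\}$, a change of $u$ or $v$ increases at most one of the two minima, and by at most $1$.
Such a move gains at most $3+2Z_L\leq5$.
A violation costs $6$, so improving moves preserve validity.

Because of $\alpha_j$, a move between valid assignments increments or decrements a variable, modulo $M$ if $j\leq L$.
We show that all such increments are improving, which implies that no decrement is.
Let $D_j=x_j(0)-x_j(B-1)$.

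\paragraph{Case 1:}
$u_j$ is incremented, where $j\leq L$.
Before the move, $u_j=v_j$.
If $u_j\bmod B\neq B-1$, then only $x_j(u_j\bmod B)$ changes, and it decreases.
Otherwise, $\beta_j$ drops from $1$ to $0$ and $\gamma_j$ rises from $0$ to $1$.
The energy changes by $D_j-2Z_j+Z_j<0$.

\paragraph{Case 2:}
$v_j$ is incremented, where $j\leq L$.
After the move, $u_j=v_j$.
If $j>1$, then $\beta_{j-1}$ rises from $0$ to $1$, which costs $2Z_{j-1}$.
If $v_j\bmod B\neq B-1$ before the move, the energy decreases by \eqref{eq:gap}.
Otherwise, $\gamma_j$ drops from $1$ to $0$, and the energy changes by $2Z_{j-1}+D_j-Z_j$, which is negative by \eqref{eq:wrap}.

\paragraph{Case 3:}
$u$ or $v$ is incremented.
On valid assignments the two minima sum to $u+v$, so the energy changes by at most $-3+2Z_L<0$.

\medskip
Hence, the run ends in a valid assignment that permits no valid increment.
We go through its variables in the order $v_1,u_1,v_2,u_2,\dots$
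If $j=1$ or $\beta_{j-1}=0$, then $\alpha_j=0$, as otherwise $v_j$ could be incremented.
If $\alpha_j=0$ and $j\leq L$, then $u_j\bmod B=B-1$ and $\beta_j=0$, as otherwise $u_j$ could be incremented.
In the end, we obtain $\alpha_{L+1}=0$ and $u=M-1$.

Let $U_j$ and $V_j$ count the increments of $u_j$ and $v_j$ so far.
The identities $\alpha_j=U_j-V_j$ and $\beta_j=V_{j+1}-\lfloor U_j/B\rfloor$ hold initially and are preserved by valid increments.
At the end of the run, they give $U_j+1=B(U_{j+1}+1)$ for $j\leq L$.
Since $U_{L+1}+1=4B$, we conclude that $U_1=4B^{L+1}-1$.
\end{proof}

\subsection{Construction of $C$}\label{subsec:points}

Let $\nD\subset[0,1]$ be the image of $\Delta$ under the affine map that sends $\min\Delta$ to $0$ and $\max\Delta$ to $1$.
We define a symmetric function $\bar d$ with values in $\nD$ and $\bar d(p,p)=0$.
If $d(p,q)=\lambda+\mu\bar d(p,q)$ for all $p\neq q$, where $\lambda,\mu>0$, then
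\begin{equation}\label{eq:affine}
\phi_{KM}(O)=(\abs{C}-K)\lambda+\mu\sum_{c\in C}\bar d(c,O) \ .
\end{equation}
So the improving moves depend only on $\bar d$, and in this subsection \emph{distance} refers to $\bar d$.

Assume that we have a ladder with all $x_j(h)\in t\nD$ and all $Z_j\in t\nD-t\nD$.
Let $K=2(L+1)$ be the number of variables.
For each variable $y$ and each value $a$ we create a \emph{site} $(y,a)$.
Sites of the same variable are at distance $0$, and all distances that we do not specify are $1$.

\begin{definition}
A solution is \emph{reasonable} if it consists of exactly one site of each variable.
We identify reasonable solutions with assignments.
\end{definition}

We express the energy by two kinds of further points, which we call \emph{probes}.
A \emph{unary} probe has arbitrary distances from $\nD$ to the sites of one variable $y$.
In reasonable solutions, $t$ unary probes can together pay any prescribed function of $y$ with values in $t\nD$.
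A \emph{binary} probe is given by two variables $y,y'$, two sets of values $S,S'$ and a number $\xi\in\nD$.
It has distance $\xi$ to the sites $(y,a)$ with $a\in S$ and $(y',a')$ with $a'\in S'$, and distance $0$ to the other sites of $y$ and $y'$.
It pays $\xi\cdot[y\in S][y'\in S']$.

\begin{lemma}\label{lem:probes}
There is a set of $H=O((L+1)(t+B))$ probes whose total payment in reasonable solutions is $E$ plus a constant.
\end{lemma}

\begin{proof}
Each term $x_j(\cdot)$ takes $t$ unary probes.
Write $Z_j=\xi-\xi'$ with $\xi,\xi'\in t\nD$.
Both $[\beta_j\text{ is odd}]$ and $\gamma_j$ indicate that two bits differ, where each bit is a function of one variable.
We use $t$ binary probes for each of the four values of the pair of bits.
They pay $\xi$ for the two unequal pairs and $\xi'$ for the two equal pairs.
This gives $Z_j$ times the indicator, plus a constant.

The condition $\alpha_j\notin\{0,1\}$ is a disjoint union of $M$ conditions of the form $y\in S\wedge y'\in S'$, one for each value of $u_j$.
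The same holds for $\beta_j\notin\{0,1\}$.
We use six binary probes with $\xi=1$ for each of these conditions.
Finally, for $e\in\{0,1\}$,
\[ M-\min\{u,v+e\}=\sum_{i=0}^{M-1}\big([u\leq i]+[u>i][v+e\leq i]\big) \ , \]
so the two minima take $O(M)$ probes.
\end{proof}

To complete $C$, we give each variable $2H+3$ \emph{anchors}, which are at distance $0$ from its sites.

\begin{lemma}\label{lem:stay}
The improving moves from a reasonable solution are exactly the improving moves of the counter.
\end{lemma}

\begin{proof}
In a reasonable solution only the probes pay, and they pay at most $H$.
A swap to a solution that is not reasonable leaves some variable without a site.
At most one of its anchors has been chosen, so the others pay at least $2H+2$.
The remaining swaps are the moves of the counter, and Lemma~\ref{lem:probes} applies to them.
\end{proof}

The resulting bound does not require $\Delta$ to be fixed.

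\begin{corollary}\label{cor:sumset}
Let $\Delta\subset[1,2]$ and $\abs{t\Delta}>t(3B)^L$.
There is a metric KM instance with distances in $\Delta$ that has $O((L+1)^2(t+B))$ points and height at least $B^{L+1}$.
\end{corollary}

\begin{proof}
Since $t\nD\subset[0,t]$, some interval of length $1$ contains more than $(3B)^L$ elements of $t\nD$.
Lemma~\ref{lem:ladder} provides the ladder.
Set $\lambda=\min\Delta$ and $\mu=\max\Delta-\min\Delta$.
Then $d$ is a metric, because its non-zero values lie in $[1,2]$.
The claim follows from Lemmas~\ref{lem:counter} and~\ref{lem:stay}.
\end{proof}

If $\Delta$ has rank $r$, then $\nD$ contains $0$ and $r$ numbers that are linearly independent over $\Q$.
Therefore,
\[ \abs{t\Delta}\geq\binom{t+r}{r}>\frac{t^r}{r!}\geq t\left(\frac tr\right)^{r-1} \ . \]
With $t=3rB$ and $L=r-1$, Corollary~\ref{cor:sumset} gives height at least $B^r$ on $O(B)$ points.
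This proves the first part of Proposition~\ref{prop:km}.

\subsection{Embedding $C$ into $\ell_2^2$}

For the second part, we apply the construction to a set of $k$ numbers of rank $k-1$, and then rescale the distances as in \cite{brauer17a}.

\begin{theorem}[\cite{schoenberg38}]
A symmetric function $d$ on a finite set with $d(p,p)=0$ is a squared Euclidean distance if and only if $\sum_{p,q}w_pw_q\,d(p,q)\leq0$ for all real vectors $w$ with $\sum_pw_p=0$.
\end{theorem}

We choose $\lambda=1$ and $\mu=1/n$.
If $\sum_pw_p=0$, then
\[ \sum_{p,q}w_pw_q\,d(p,q)=-\norm{w}_2^2+\frac1n\sum_{p,q}w_pw_q\,\bar d(p,q)\leq-\norm{w}_2^2+\frac1n\norm{w}_1^2\leq0 \ . \]
Thus, we have a DKM instance with at most $k$ distances.
By \eqref{eq:affine} it has the same runs as before, which completes the proof of Proposition~\ref{prop:km}.

\section{Facility Location}

Besides client weights and distances, the opening costs are the third place where a reduction could store large numbers.
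We show that their effect is limited.

\begin{proposition}\label{prop:fl}
Fix $k\geq2$ and a set $\Delta\subset[1,2]$ of rank $r$.
\begin{enumerate}
\item The largest height of a uniform MUFL instance is $\Theta(n^r)$ for distances in $\Delta$, and $\Theta(n^{k-1})$ for at most $k$ distinct distances.
\item The largest height of a MUFL instance with at most $k$ distinct distances and arbitrary opening costs is $\Theta(n^{2k-2})$.
Every run on such an instance has length $O(n^{2k})$.
\end{enumerate}
The upper bounds on the height are achieved by every pivot rule that closes a facility whenever this is an improving move.
\end{proposition}

The polynomial bound depends on the size of the neighbourhood.
Weighted vertex cover can be written as facility location with two distances.
It is PLS-complete once three vertices may enter or leave in one move, as shown in \cite{komusiewicz22} for the complementary independent sets.

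\subsection{Construction of $F$ and $f$}

We take the points of Section~\ref{subsec:points}.
The sites are the facilities, and the probes and anchors are the clients.
We again measure costs by $\bar d$, so the actual opening costs are $\mu$ times those given here.

Suppose that all opening costs lie in $[H+1,H+2]$, and consider a reasonable solution.
Opening a facility costs at least $H+1$ and saves at most $H$.
A move that leaves a variable without a site costs $2H+3$ at its anchors, and saves at most $H$ at the probes and $H+2$ in opening costs.
So only moves of the counter can be improving.
With $f\equiv H+1$, we obtain the lower bounds in the first part of Proposition~\ref{prop:fl}.

For the second part, let $L=2k-3$ and $t=3B$, and take the ladder \eqref{eq:linear} with $\eta=(3B)^{-L}$.
Let $\lambda=\mu=1$ and
\[ \nD=\{0\}\cup\{(3B)^{-2i} : 0\leq i\leq k-2\} \ . \]
Each of $Z_1,\dots,Z_L$ equals $(3B)^{-e}$ for some $0\leq e\leq2k-4$.
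It is an element of $\nD$ or $3B$ times such an element, so it lies in $t\nD$.
Thus, the proof of Lemma~\ref{lem:probes} provides probes for all terms of $E$ except the terms $x_j(\cdot)$.
These have values in $[0,1]$, and we move them into the opening costs.
For $j\leq L$, the sites $(u_j,a)$ and $(v_j,a)$ cost $H+1+x_j(a\bmod B)$, and the sites of $u$ and $v$ cost $H+1$.
Reasonable solutions again cost $E$ plus a constant.
The instance has $O(B)$ points, at most $k$ distances, and height at least $B^{L+1}=B^{2k-2}$.

\subsection{Bounding the Length of a Run}

Let $\rho$, $\kappa$ and $\delta$ be as in \eqref{eq:coord}, and regard $\rho$ and $\kappa$ as constants.
We call a solution \emph{lean} if it has at least two facilities and closing any one of them is not an improving move.

\begin{lemma}\label{lem:upper}
Every run has length $O(n^{2\rho+2})$.
A run that starts at a lean solution has length $O(n^{2\rho})$, and length $O(n^\rho)$ if the instance is uniform.
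\end{lemma}

\begin{proof}
Let $O_0,\dots,O_T$ be the solutions of the run.
Set $a(O)=\sum_{c\in C}a(d(c,O))$, so that $\norm{a(O)}_\infty\leq\kappa n$.
For unknowns $\delta'\in\R^\rho$ and $f'\in\R^F$, let
\[ \phi'(O)=\sca{a(O)}{\delta'}+\sum_{o\in O}f'(o) \ . \]
Consider the linear system
\[ f'\geq0 \ , \qquad \phi'(O_i)-\phi'(O_{i-1})\leq-1 \quad (1\leq i\leq T) \ . \]
If $O_0$ is lean, we add the inequalities $\phi'(O_0)-\phi'(O_0\setminus\{o\})\leq0$ for $o\in O_0$.
A large multiple of $(\delta,f)$ is a solution, and every solution satisfies
\begin{equation}\label{eq:T}
T\leq\phi'(O_0)-\phi'(O_T)\leq2\kappa n\norm{\delta'}_1+\sum_{o\in O_0}f'(o) \ .
\end{equation}

A feasible system has a basic solution, in which some unknowns are $0$ and the others solve a non-singular square subsystem with equality.
All coefficients are integers.
By Cramer's rule, the absolute value of an unknown is at most that of the determinant obtained by replacing its column in the subsystem with the right-hand side.

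This determinant has order at most $n+\rho$.
The columns of $\delta'$ have entries of absolute value at most $2\kappa n$, and the right-hand side has entries $0$ and $-1$.
In the columns of $f'$, each row has at most one entry $1$, at most one entry $-1$, and zeros otherwise.
These columns therefore form a totally unimodular matrix.
Expanding the determinant along all other columns, we obtain
\[ \abs{\delta'_i}\leq(n+\rho)^\rho(2\kappa n)^{\rho-1} \qquad\text{and}\qquad f'(o)\leq(n+\rho)^{\rho+1}(2\kappa n)^\rho \ . \]
With \eqref{eq:T}, this gives $T=O(n^{2\rho+2})$.

Now let $O_0$ be lean.
For each client, there is at most one $o\in O_0$ whose removal changes its distance to $O_0$.
Hence, the additional inequalities yield
\[ \sum_{o\in O_0}f'(o)\leq\sum_{o\in O_0}\sca{a(O_0\setminus\{o\})-a(O_0)}{\delta'}\leq2\kappa n\norm{\delta'}_1 \ , \]
and $T\leq4\kappa n\norm{\delta'}_1=O(n^{2\rho})$.

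If the instance is uniform, we use a single unknown for all opening costs.
Its column has entries in $\{-1,0,1\}$, and the determinants have order at most $\rho+1$.
We get $\abs{\delta'_i}\leq(\rho+1)!\,(2\kappa n)^{\rho-1}$ and $T=O(n^\rho)$.
\end{proof}

Consider a pivot rule that prefers closing a facility.
Until it reaches a lean solution, every move is a closing or starts at a solution with one facility.
There are at most $n$ moves of the second kind, since no solution is visited twice.
Only these moves can increase the number of open facilities, so there are at most $2n$ closings.
After at most $3n$ moves, the run has therefore ended or reached a lean solution.
Lemma~\ref{lem:upper} with $\rho=r$ or $\rho=k-1$ completes the proof of Proposition~\ref{prop:fl}.

\section{Families of Sets}

We now allow many distances, but only those that arise from comparing non-empty finite sets, given by listing their elements.
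The \emph{Jaccard} and \emph{cosine} similarities are
\[ \sigma(A,A')=\frac{\abs{A\cap A'}}{\abs{A\cup A'}} \qquad\text{and}\qquad \sigma(A,A')=\frac{\abs{A\cap A'}}{\sqrt{\abs{A}\abs{A'}}} \ , \]
and in both cases we set $d=1-\sigma$.
The Jaccard distance is a metric \cite{levandowsky71}.
For the cosine, $2d$ is the squared Euclidean distance between the characteristic vectors scaled to unit length.

\begin{proposition}\label{prop:pls}
The following problems are tightly PLS-complete, even if all points are distinct.
\begin{enumerate}
\item KM/Swap under the Jaccard distance.
\item MUFL/Swap under the Jaccard distance, with a uniform integer opening cost of at most $n$.
\item DKM/Swap on unit vectors, each of which is a binary vector divided by an integer $q\leq n$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:size}
There is a constant $c$ such that, for $s\to\infty$ and all $n\geq s^c$, the largest height of a KM instance on sets of size at most $s$ under the Jaccard distance is $n\cdot e^{(2+o(1))s}$.
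The upper bound holds for every run.
\end{proposition}

In particular, the worst-case number of swaps is polynomial in $n$ if and only if $s=O(\log n)$.
We use the prime number theorem in the form $\lcm(1,\dots,m)=e^{(1+o(1))m}$.

\subsection{Construction of $\Phi$ and $\Psi$}

Let $s\geq4$, where $s$ is a square in the case of the cosine.
A size $b$ is \emph{admissible} if $3\leq b\leq s$ and, in the case of the cosine, $b$ is a square.
Two sets of sizes $s$ and $b$ with exactly one common element have similarity $1/q_b$, where $q_b=s+b-1$ or $q_b=\sqrt{sb}$, respectively.
In both cases $q_b$ is an integer less than $2s$.
Let $Q$ be the least common multiple of the $q_b$ over all admissible $b$.

For the cosine, $Q\geq\lcm(1,\dots,\sqrt s)$.
For the Jaccard similarity, every positive integer up to $s-2$ has a multiple in $\{s+2,\dots,2s-1\}$.
So $Q\leq\lcm(1,\dots,2s-1)\leq s^3Q$, and $Q=e^{(2+o(1))s}$.

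\begin{lemma}\label{lem:crt}
Given an integer multiple $w$ of $1/Q$, we can compute in polynomial time integers $m_b$ with $w=\sum_bm_b/q_b$ and $\abs{m_b}\leq2s(\abs{w}+s)$.
\end{lemma}

\begin{proof}
The numbers $Q/q_b$ have greatest common divisor $1$, so the Euclidean algorithm finds some representation of $w$.
For each $b\neq s$, reduce $m_b$ modulo $q_b$.
This changes the sum by an integer, for which we compensate in $m_s$.
Afterwards $0\leq m_b<q_b$ for $b\neq s$, and hence $\abs{m_s}/q_s\leq\abs{w}+s$.
\end{proof}

Let $E$ be any function of $K\geq2$ variables with finite domains, given as a sum of terms $w[y=a]$ and $w[y=a][y'=a']$ with $y\neq y'$.
Assume that all coefficients $w$ are integer multiples of $1/Q$.
We construct a family $C$ of sets.

For each variable $y$ we take two \emph{markers} $z_y,z'_y$, and one element $e_{y,a}$ for each value $a$.
To \emph{fill} a set means to add new elements that occur in no other set.
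The \emph{site} $(y,a)$ is the set $\{z_y,z'_y,e_{y,a}\}$ filled to size $s$.
Reasonable solutions are defined as before.

A \emph{pattern} $P$ consists of one element $e_{y,a}$, or of two such elements that belong to different variables.
Let $\chi_P$ be the function of the assignment that is $1$ if $y=a$ for some $e_{y,a}\in P$, and $0$ otherwise.
We have
\[ [y=a][y'=a']=\chi_{\{e_{y,a}\}}+\chi_{\{e_{y',a'}\}}-\chi_{\{e_{y,a},e_{y',a'}\}} \ . \]
Thus, Lemma~\ref{lem:crt} gives integers $m_{P,b}$ with
\[ -E=\sum_{P,b}\frac{m_{P,b}}{q_b}\chi_P \ . \]
By symmetry between the values of each variable, the sum of $\chi_P$ over all patterns is constant.
We add the same integer to all $m_{P,b}$ to make them non-negative, which changes the right-hand side only by a constant.
Then we create $m_{P,b}$ \emph{probes}, each obtained by filling $P$ to size $b$.

Let $H$ now be the number of sites and probes, and let $R=H+K+1$.
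For each marker $z$ we create $q_sR$ \emph{anchors}, each obtained by filling $\{z\}$ to size $s$.
The family $C$ consists of all sites, probes and anchors, and these sets are distinct.
The construction takes time polynomial in $s$, the number of sites, the number of terms and $\max\abs{w}$.
For KM we ask for $K$ medoids.
For MUFL we let $F$ be the set of sites and $f\equiv H+1$.

Given an instance of SAT/Flip, we choose the least $s$ for which $Q$ is at least the total clause weight.
This $s$ is polynomial in the length of the input.
The map $\Phi$ applies the construction to the weight of the unsatisfied clauses divided by $Q$, so that $\abs{w}\leq1$ for all terms.
The map $\Psi$ sets a variable $y$ to true if and only if the solution contains the site $(y,\text{true})$.

\subsection{$(\Phi,\Psi)$ is a Tight PLS-reduction}

The following two lemmas hold for any function $E$ as above.
The \emph{benefit} of a solution $O$ is $\sum_{A\in C}\max_{o\in O}\sigma(A,o)$.
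The service cost is $\abs{C}$ minus the benefit.

\begin{lemma}\label{lem:setcost}
The cost of a reasonable solution is $E$ plus a constant.
\end{lemma}

\begin{proof}
Each anchor contributes $1/q_s$ to the benefit.
A site that is not chosen shares exactly two elements with the chosen site of its variable and none with the other chosen sites.
So the total contribution of sites and anchors is constant, as is the opening cost.
A probe with pattern $P$ and size $b$ shares at most one element with each site, and contributes $\chi_P/q_b$.
The probes therefore contribute $-E$ plus a constant.
\end{proof}

\begin{lemma}\label{lem:setopt}
Every local optimum is reasonable, and improving moves preserve reasonableness.
\end{lemma}

\begin{proof}
Let $\nu(O)$ be the number of markers covered by the sets in $O$.
An anchor outside $O$ contributes $1/q_s$ if its marker is covered and $0$ otherwise.
Hence, the benefit is $R\,\nu(O)+\theta(O)$, where $0\leq\theta(O)\leq H+K<R$ for KM and $0\leq\theta(O)\leq H$ for MUFL.

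\paragraph{Case 1:}
The problem is KM.
Every swap that increases $\nu$ is improving, and no swap that decreases $\nu$ is.
Only sites cover two markers, so $\nu(O)=2K$ holds exactly for the reasonable solutions.
It remains to increase $\nu$ when some marker, say $z_y$, is not covered.
If $z'_y$ is covered, then it is covered by an anchor, and we exchange this anchor for a site of $y$.
Otherwise, a site of $y$ would cover two new markers.
Since $\nu(O)<2K$, there is a set in $O$ whose removal uncovers at most one marker, and we exchange it for this site.

\paragraph{Case 2:}
The problem is MUFL.
If a variable has no open site, then opening one gains at least $2R>H+1$.
If a variable has two open sites, then closing one loses at most $H<H+1$.
So local optima are reasonable.
The same bounds show that neither opening nor closing improves a reasonable solution.
A swap from a reasonable solution that involves sites of different variables loses at least $2R-H>0$.
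\end{proof}

By Lemmas~\ref{lem:setcost} and~\ref{lem:setopt}, the reasonable solutions satisfy our condition for tightness.
In the case of the cosine, the size of every set is a square not exceeding $s\leq\abs{C}$, so the normalized vectors have the required form.
All three problems belong to PLS, as their costs are rational numbers with a common denominator of polynomial bit length.
This proves Proposition~\ref{prop:pls}.

\subsection{Sets of Bounded Size}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Two intersecting sets of size at most $s$ have a union of size at most $2s-1$.
So every cost is an integer multiple of $1/\lcm(1,\dots,2s-1)$ between $0$ and $n$.
This gives the upper bound.

For the lower bound, let $B=s$, let $L$ be the largest integer with $(3B)^L\leq Q$, and take the ladder \eqref{eq:linear} with $\eta=1/Q$.
The counter has $O(s)$ variables with $4s$ values each.
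Its energy is a sum of $O(s)$ functions of at most two variables, whose values are integer multiples of $1/Q$ of absolute value $O(s)$.
Our construction turns it into a family of at most $s^c$ sets of size at most $s$, for an absolute constant $c$.
By Lemmas~\ref{lem:counter}, \ref{lem:setcost} and~\ref{lem:setopt}, every run from the all-zero assignment to a local optimum has length at least
\[ B^{L+1}\geq Q^{\log s/\log(3s)}=e^{(2-o(1))s} \ . \]

Now take $\lfloor n/s^c\rfloor$ copies of this family on disjoint ground sets, and start each of them at the all-zero assignment.
As long as the solution is reasonable in every copy, moving a medoid between copies loses at least $2R$ in one copy and gains at most $H+1$ in the other.
Such a swap is not improving, so every copy has to complete its own run.
The height is therefore at least $\frac{n}{2s^c}B^{L+1}=n\cdot e^{(2-o(1))s}$.
\end{proof}

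\section{Open Problems}

We determined the exponent of single-swap for every number of distances and, without opening costs or with uniform ones, for every fixed set of distances in $[1,2]$.
Our lower bound for arbitrary opening costs lets the $k$ distances depend on $n$.
For a fixed set of rank $r$, our bounds place the exponent between $r$ and $2r$, and we do not know whether the rank alone determines it.
If the largest distance exceeds twice the smallest, the upper bounds still hold, but the triangle inequality may forbid our construction.
Finally, a set with $k$ distances in a fixed dimension has bounded size, so the dimension of our $K$-Means instances has to grow with $n$.
We leave open how slowly it can grow while the height remains $\Omega(n^{k-1})$.

\end{document}
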